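# Survival Bandits under Arbitrary Models: Fixed Trials Determine the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward of a treatment is the patient's survival time, the reward is also the delay in observing it. We characterize the minimax regret of this bandit problem for every statistical model. The model may be non-convex or infinite-dimensional, and its arms may share parameters. Consider a non-adaptive trial that is followed for as long as it took to enrol. Select one arm from its data, and pay that arm's gap times its sample size plus one. Let $V_T$ be the largest minimax risk of this task over trials with fewer than $T$ patients. We prove that the minimax regret with $K$ arms is at least $V_T$ and, for large $T$, at most $\mathcal O(K^2\log T/\log\log T)\,V_T$. This factor is optimal up to a universal constant. With immediate feedback, its dependence on $T$ falls to $\log\log T$. We then treat lifetimes as long as the trial, where existing bounds are linear in $T$. For analytic parametric models the regret exponent is always rational, and every rational number in $[1/2,1]$ occurs. Exponential, Gompertz and Gompertz–Makeham lifetimes give $1/2$, $3/4$ and $5/6$.

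## 1 INTRODUCTION

A response-adaptive trial uses the outcomes of earlier patients to give later patients better treatments. Survival endpoints make this difficult, because a good outcome takes a long time to observe. Tang et al. (2024) formulated the problem as a multi-armed bandit in which the delay equals the reward. They showed that an upper confidence bound on censored means has nearly logarithmic regret once the horizon is long compared with the lifetimes.

Two features of real trials lie outside this theory. First, lifetimes are often as long as the enrolment period. The additive delay terms of Tang et al. (2024), and the sharper ones of Schlisselberg et al. (2025), are then as large as the regret of equal randomisation. Second, survival data are analysed through models, which link early hazards to later ones and one arm to another. A model may identify the best treatment long before a typical lifetime has ended, or it may fail to identify it at all.

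It is therefore natural to ask what an adaptive design can achieve under a given survival model. We answer this question for all models, by reducing it to a problem with no adaptivity and no staggered entry.

### 1.1 Our Contributions

We introduce the *selection risk* $V_T$ of fixed trials (Definition 1). Our main result is that the minimax regret $\mathfrak R_T$ of every model satisfies

$$
V_T\;\le\;\mathfrak R_T\;\le\;C\Big(K^2\frac{\log T}{\log\log T}+K^4\sqrt{\log T}\Big)V_T ,
$$

where $C$ is universal (Theorems 2 and 5). No dimension, covering number or moment of the model appears. The leading factor is attained by a bandit whose delay equals its reward (Theorem 6).

The losses in this result are arbitrary. It therefore also decides, up to the same factor, whether any proposed instance-dependent guarantee is attainable.

For finite-dimensional models we evaluate $V_T$ through Hellinger distances. This gives a classification of analytic models with long lifetimes (Theorem 3), and the exact trade-off between the regret exponents of two nested models (Theorem 4).

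### 1.2 Related Literature

Eick (1988) studied a Bayesian bandit with geometric lifetimes. Joulani et al. (2013) gave black-box reductions for reward-independent delays, and Lancewicki et al. (2021) allowed reward-dependent delays. Following Tang et al. (2024), Schlisselberg et al. (2025) obtained nearly tight bounds for bounded payoffs proportional to the delay. Schlisselberg et al. (2026) studied delayed linear bandits.

Other work treats particular models. Xu et al. (2026) analyse a Cox model with bounded survival times and linearly growing information. Cui and Papanicolaou (2026) use Kaplan–Meier estimates at a fixed age. Zhang et al. (2026) bound the Bayesian regret under Gaussian outcomes that are revealed progressively.

The closest general theory assumes immediate feedback. Graves and Lai (1997) give asymptotic instance-dependent rates. The decision–estimation coefficient (Foster et al., 2021, 2023) bounds the minimax regret from both sides, but the bounds differ by an estimation term such as the logarithm of the model's size. Chen et al. (2024) narrow this gap for convex models. Those results accommodate very large action sets. Ours pays a polynomial in $K$ and removes the estimation term for every model. To our knowledge, this is new even without delay.

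Several of our ideas have precedents. Stopping a policy when it exhausts an arm's samples is close to the simulator argument of Simchowitz et al. (2017). Growing an arm whose accumulated regret is small resembles regret balancing (Abbasi-Yadkori et al., 2020). The ratio $\log T/\log\log T$ also arises in batched bandits (Gao et al., 2019). Lemma A.2 uses the ideal of Taylor coefficients, a device due to Bautin; see Françoise and Yomdin (1997).

## 2 PROBLEM SETTING

**Notations.** We write $[K]=\{1,\dots,K\}$ and $|n|=\sum_i n_i$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $c,C$ denote positive constants. They are universal, except in statements about analytic models, where they may depend on the model and on $K$ but not on $T$. The symbol $\asymp$ means equality up to such constants, and $\widetilde{\mathcal O}$ hides powers of $\log T$.

There are $K\ge2$ arms and $T$ rounds. A *model* is any set $\Theta$ of instances. An instance $\theta$ gives each arm $i$ a distribution $\nu_{\theta,i}$ and a loss $\ell_i(\theta)\in[0,\infty)$. In round $t$ the learner assigns a new patient to an arm $a_t$. The patient's record $Z_t$ is an independent draw from $\nu_{\theta,a_t}$.

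**The reward-dependent delay model.** Let $Z^{[x]}$ be the part of a record that is visible at age $x$. In round $t$ the learner knows $Z_s^{[t-s-1]}$ for all $s<t$.

In the *survival bandit* of Tang et al. (2024), $Z$ is a lifetime. We have $Z^{[x]}=Z$ if $Z\le x$, and $Z^{[x]}=\infty$ otherwise. The loss is the gap $\Delta_i=\max_j\mu_j-\mu_i$ between mean lifetimes.

Our general theorems assume only that $Z^{[x]}$ is a measurable function of $Z^{[x']}$ whenever $x\le x'$. They therefore also cover dropout, surrogate endpoints and arbitrary reward-dependent delays. *Immediate feedback* is the case $Z^{[0]}=Z$.

**Performance criterion.** Policies may be randomized and may depend on $\Theta$ and $T$. The minimax regret is

$$
\mathfrak R_T=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\sum_{t=1}^T\ell_{a_t}(\theta).
$$

Taking $\ell_i=\mathbb I(\Delta_i>0)$ counts the patients on inferior treatments. Taking $\ell_i(\theta)=\Delta_i(\theta)/g(\theta)$ measures regret against a proposed guarantee $g(\theta)>0$.

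## 3 OUR ALGORITHM: GROWING A FIXED TRIAL

For $n\in\{0,1,2,\dots\}^K$, the *fixed trial* $n$ consists of $n_i$ independent records from each arm $i$, all observed at age $|n|$. A *selector* is a possibly randomized map from these data to an arm.

**Definition 1.** *The selection risks are*

$$
V(n)=\inf_{\psi}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big[(n_\psi+1)\,\ell_\psi(\theta)\big],\qquad V_T=\max_{|n|<T}V(n),
$$

*where $\psi$ ranges over the selectors for the fixed trial $n$.*

A selector need not find the best arm. It needs an arm whose sample can be doubled cheaply, either because the arm is good or because its sample is small. Note that $V_T$ is a maximum over trials: we require such an arm at every allocation the learner might reach.

### 3.1 Algorithm

Assume $V_T<\infty$ and fix $v>V_T$. For each $n$ with $|n|<T$, fix a selector $\psi_n$ with worst-case risk at most $v$. Both algorithms stop as soon as $T$ patients have been assigned.

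> **Algorithm 1: Select and double**
>
> Set $n\leftarrow0$. Repeat:
>
> 1. Assign $n_i$ new patients to each arm $i$.
> 2. Repeat this assignment once more, so that the patients of step 1 reach age $|n|$.
> 3. Apply $\psi_n$ to the patients of step 1, and call the result $i$.
> 4. Set $n_i\leftarrow 2n_i+1$.

Algorithm 1 discards its data after each selection. Algorithm 2 keeps its data in $m$ independent cohorts, which vote. It also lets small arms grow by a factor $\lambda\ge2$, a power of two, so that it waits less often. We write $w_i=n_i+1$.

> **Algorithm 2: Vote and grow**
>
> Set $w\leftarrow(1,\dots,1)$ and the cap $M\leftarrow1$. Repeat:
>
> 1. Apply $\psi_{w-\mathbf 1}$ to each cohort. Let $\hat p_i$ be the fraction of votes for arm $i$, and let $E=\{i:\hat p_i\ge 1/(2K)\}$.
> 2. If $w_i=M$ for every $i\in E$, let $q$ be $\hat p$ conditioned on $E$, and double $M$.
> 3. Take the first $i\in E$ with $w_i<M$, and set $w_i\leftarrow\min(\lambda w_i,M)$.
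> 4. Assign patients to arm $i$ until every cohort has $w_i-1$ of them.
> 5. For $KM$ rounds, draw arms from $q$. These patients join no cohort.

The first pass defines $q$. Since $w_i\le M$ for all $i$, step 5 supplies the follow-up required by the next vote. In both algorithms a selection is needed only when its trial has been enrolled and a round remains, so $|n|<T$.

### 3.2 Regret Analysis

**Theorem 1.** *For every model, with $S=1+\lfloor K\log_2(1+T/K)\rfloor$,*

$$\mathfrak R_T\le S(S+1)\,V_T .$$

*Proof.* Run Algorithm 1. After $k$ selections, $\prod_i(n_i+1)=2^k$. This product is at most $(1+T/K)^K$ when $|n|<T$, so there are at most $S$ selections.

Let $A_k=(n_i+1)\ell_i(\theta)$ for the arm chosen in selection $k$, and let $A_k=0$ if that selection is not made. The earlier selections determine both its trial $n$ and whether it is made. Its data are fresh, so $\mathbb E A_k\le v$.

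Selection $k$ increases $\sum_i n_i\ell_i(\theta)$ by exactly $A_k$. The assignments between this selection and the next therefore cost at most $2(A_1+\dots+A_k)$. The expected total is at most $2\sum_{k\le S}kv=S(S+1)v$. Let $v\downarrow V_T$. □

Algorithm 2 gives the optimal dependence on $T$.

**Theorem 2.** *For every model and $T\ge16$,*

$$
\mathfrak R_T\le C\Big(K^2\frac{\log T}{\log\log T}+K^4\sqrt{\log T}\Big)V_T .
$$

*Under immediate feedback, $\mathfrak R_T\le CK^4(\log\log T)\,V_T$.*

*Proof of Theorem 2 (sketch).* The vector $w$ takes at most $(1+\log_2T)^K$ values. Hence $m=\mathcal O(K^2\log\log T)$ cohorts make all votes reliable simultaneously. The union bound runs over allocations, which is why the size of the model never enters. A waiting period costs $\mathcal O(Kv)$, and there are about $K\log T/\log\lambda$ growth steps by the full factor $\lambda$. The remaining costs form geometric series. We take $\lambda\approx(\log T)^{1/3}$. The full proof is in Appendix B. □

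## 4 EXPLICIT REGRET BOUNDS FOR SPECIAL CASES

Let $\nu^{[x]}_{\theta,i}$ be the law of $Z^{[x]}$ on arm $i$, and define

$$
d_n(\theta,\theta')^2=\sum_i n_i\,H^2\big(\nu_{\theta,i}^{[|n|]},\nu_{\theta',i}^{[|n|]}\big),
$$

$$
B_T(\rho)=\sup\Big\{\min_i\,(n_i+1)\ell_i(\theta_i)\ :\ |n|<T,\ \ d_n(\theta_0,\theta_i)^2\le\rho\ \text{ for all } i\in[K]\Big\}.
$$

The supremum is over $n$ and $\theta_0,\dots,\theta_K\in\Theta$. It looks for a trial in which every arm is expensive under some instance that the data cannot rule out.

**Proposition 1.** *Every model satisfies $V_T\ge B_T(1/(4K))/(4K)$. Suppose in addition that each fixed trial with $|n|<T$ has an estimator $\hat\theta$, taking finitely many values in $\Theta$, such that $\mathbb P_\theta(d_n(\hat\theta,\theta)^2>\rho)\le1/T$ for all $\theta$. Then $V_T\le B_T(\rho)+\sup_{i,\theta}\ell_i(\theta)$.*

**Remark 1.** Without such an estimator, $B_T$ cannot replace $V_T$. Appendix C gives a survival bandit with $B_T(\rho)\le16\rho+1$ and $V_T\ge T/5$.

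### 4.1 Analytic Models with Long Lifetimes

Let the lifetime on arm $i$ be $TY$, where the law of $Y$ does not depend on $T$. We measure means and gaps in units of the trial length. Thus $\mu_i(\theta)=\mathbb E_{\theta,i}Y$, and equal randomisation has regret of order $T$.

**Definition 2.** *Such a model is analytic if $\Theta\subset\mathbb R^d$ is a compact box and, for each arm $i$:*

- *on $[0,1]$, $Y$ has a positive density $f_i(\theta,y)$ that is real analytic near $\Theta\times[0,1]$;*
- *$\mathbb P_{\theta,i}(Y>1)>0$ for every $\theta$;*
- *$\mu_i$ is real analytic near $\Theta$.*

Arms may share parameters, and the Fisher information may be singular.

Let $\xi_{ij}(\theta)$ be the coefficient of $y^j$ in the Taylor series of $f_i(\theta,\cdot)$ at zero. Let $r$ be the integer supplied by Lemma A.2. For $s\in[0,1]^K$, put $\bar s=\max_i s_i$ and

$$
I_s(\theta,\theta')=\sum_{i=1}^K s_i\sum_{j=0}^{r-1}\bar s^{\,2j+1}\big(\xi_{ij}(\theta)-\xi_{ij}(\theta')\big)^2,
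$$

$$
\Phi(\varepsilon)=\max\Big\{\min_i s_i\Delta_i(\theta_i)\ :\ s\in[0,1]^K,\ \ I_s(\theta_0,\theta_i)\le\varepsilon\ \text{ for all } i\in[K]\Big\}.
$$

**Theorem 3 (Classification).** *Consider an analytic model in which no single arm is optimal for every instance. There is a rational $\alpha\in[1/2,1]$ such that $\Phi(\varepsilon)\asymp\varepsilon^{1-\alpha}$ as $\varepsilon\downarrow0$ and, for large $T$,*

$$
c\,T^{\alpha}\le\mathfrak R_T\le C\,T^{\alpha}(\log T)^{3/2}.
$$

*If all lifetime distributions have densities that are analytic on $[0,\infty)$, then $\alpha<1$. Every rational number in $[1/2,1]$ is the exponent of some analytic model.*

**Corollary 1.** *Suppose the arms vary independently over one analytic family. Suppose its mean is a Lipschitz function of the first $p$ Taylor coefficients of the density, but is not a function of the first $p-1$. Then $\alpha=1-1/(2p)$.*

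For parameters in a compact box with nonempty interior inside the positive orthant, this gives the following rates.

| Family | Hazard | Minimax regret, up to logarithms |
|---|---|---|
| Exponential | $a$ | $T^{1/2}$ |
| Gompertz | $ae^{by}$ | $T^{3/4}$ |
| Gompertz–Makeham | $a_0+ae^{by}$ | $T^{5/6}$ |

**Example 1.** Shared parameters produce other exponents. For $|\theta|\le1/2$, let three arms have hazards $1+(1+\theta)y$, $1+(1-\theta)y$ and $10+\theta$. The third arm is known to be the worst, but its early deaths help to compare the other two. Here $\alpha=5/8$.

### 4.2 Unknown Model Order

A designer may hope that lifetimes are exponential and still want protection if they are not. Consider two arms, each with its own hazard $a+b\min(y,1)$, where $(a,b)\in[2,3]\times[-1,1]$. Call an instance *exponential* if $b=0$ on both arms.

**Theorem 4.** *Let $0<\alpha\le\beta\le1$. Regret $\widetilde{\mathcal O}(T^\alpha)$ on all exponential instances and $\widetilde{\mathcal O}(T^\beta)$ on all instances are simultaneously attainable if and only if*

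$$\alpha\ge1/2\qquad\text{and}\qquad\alpha+3\beta\ge3 .$$

In particular, insisting on the optimal exponent $1/2$ for exponential lifetimes raises the best worst-case exponent from $3/4$ to $5/6$.

## 5 LOWER BOUND

The selection risk bounds the regret from below with no loss in the constant.

**Theorem 5.** *For every model, $\mathfrak R_T\ge V_T$.*

*Proof.* Fix a policy and a trial $n$ with $|n|<T$. Simulate the policy, giving its $k$-th patient on arm $i$ the $k$-th record of that arm. Stop when it first chooses an arm $i$ whose $n_i$ records have all been used, and select that arm.

This happens by round $|n|+1\le T$. Until then the policy needs records only at ages below $|n|$, so the simulation is exact. The policy has now chosen the selected arm $n_i+1$ times. Losses are nonnegative, so under every $\theta$ its regret is at least the risk of this selector. □

**Remark 2 (Delay reduces to censoring).** Let $\mathfrak R^\circ_t$ be the minimax regret over $t$ rounds when each patient immediately reveals $Z^{[t-1]}$ and nothing further. Theorem 5, applied to that problem, gives $V(n)\le\mathfrak R^\circ_{|n|+1}$. A learner in that problem can simulate a delayed policy for $t$ rounds. Hence

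$$V_T\le\max_{t\le T}\mathfrak R_t^\circ\le\mathfrak R_T .$$

Theorems 1 and 2 therefore turn regret bounds for immediate censored feedback into regret bounds for survival delays.

Finally, the factor in Theorem 2 cannot be improved.

**Theorem 6.** *For each $K\ge2$ and all $T\ge T_0(K)$, there is a survival bandit with finitely many instances such that*

$$0<V_T\le3\qquad\text{and}\qquad\mathfrak R_T\ge cK^2\frac{\log T}{\log\log T}.$$

The construction forces the learner to test about $K/2$ arms in order. Each test must be enlarged in about $\log T/\log\log T$ stages, and each stage must mature before the next is safe. The proof is in Appendix D.

## 6 CONCLUSION

For every survival model, the best adaptive design is governed by the hardest fixed trial. For large $T$, the worst ratio between the two quantities is $\Theta(K^2\log T/\log\log T)$. Sublinear regret is possible even when lifetimes are as long as the trial, at a rate set by how early hazards identify the best arm.

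The characterization is statistical: good selectors may be expensive to compute. It is most informative when $K$ is small, as in clinical trials. Theorem 3 excludes densities that vanish or are singular at zero, such as general Weibull densities, although Theorems 1, 2 and 5 apply to them.

---

# Supplementary Material

## A PRELIMINARIES: AUXILIARY LEMMAS

We use two published results from real analytic geometry.

**Lemma A.1.**

*(i) Curve selection (Łojasiewicz, 1965; see also Bierstone and Milman, 1988). If $x$ lies in the closure of a semianalytic set $A$, there is a real analytic arc $\gamma$ with $\gamma(0)=x$ and $\gamma(\tau)\in A$ for all small $\tau>0$.*

*(ii) Rational growth (van den Dries, 1986). Suppose a positive function $\Phi$ on $(0,1)$ is first-order definable over the ordered real field from analytic functions restricted to compact boxes. Then $\Phi(\varepsilon)\sim c\varepsilon^{\gamma}$ as $\varepsilon\downarrow0$, for some $c>0$ and rational $\gamma$.*

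**Lemma A.2.** *In an analytic model, every sufficiently large fixed integer $r$ satisfies*

$$
H^2\big(\nu_{\theta,i}^{[\sigma T]},\nu_{\theta',i}^{[\sigma T]}\big)\asymp\sum_{j<r}\sigma^{2j+1}\big(\xi_{ij}(\theta)-\xi_{ij}(\theta')\big)^2,
$$

*uniformly in $i$, $\theta$, $\theta'$ and $\sigma\in[0,1]$.*

*Proof.* Fix $i$. Write $z=(\theta,\theta')$, $g(z,y)=f_i(\theta,y)-f_i(\theta',y)$ and $\delta_j(z)=\xi_{ij}(\theta)-\xi_{ij}(\theta')$. By compactness, $g$ extends analytically to a neighbourhood of $\Theta^2\times Q$, holomorphically in $y$. Here $Q\subset\mathbb C$ is a closed rectangle with $[0,1]$ in its interior. We first show that, for some $r$,

$$
\max_{y\in Q}|g(z,y)|^2\le C\sum_{j<r}\delta_j(z)^2\qquad\text{for all }z\in\Theta^2. \tag{1}
$$

Increasing $r$ preserves (1), so by compactness it suffices to work near a point $z_0$. The ring of analytic germs at $z_0$ is Noetherian. Hence finitely many coefficients $\delta_0,\dots,\delta_{r-1}$ generate the ideal of all the $\delta_j$.

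Suppose (1) fails with this $r$ in every neighbourhood of $z_0$. Then the semianalytic set

$$
\Big\{(z,y,\eta)\in\Theta^2\times Q\times(0,1]:\ \sum_{j<r}\delta_j(z)^2<\eta\,|g(z,y)|^2\Big\}
$$

has a limit point $(z_0,y_0,0)$. Take an arc $(z(\tau),y(\tau),\eta(\tau))$ from Lemma A.1(i).

Let $\kappa\le\infty$ be the smallest order of vanishing at $\tau=0$ among $\delta_j(z(\tau))$, $j<r$. By the choice of $r$, every $\delta_j(z(\tau))$ vanishes to order at least $\kappa$. For $l<\kappa$, the holomorphic function $y\mapsto\partial_\tau^l g(z(\tau),y)|_{\tau=0}$ thus has zero Taylor series at zero, and so vanishes on $Q$.

If $\kappa=\infty$, then $g$ vanishes along the arc, contradicting the strict inequality. Otherwise $|g|^2\le C\tau^{2\kappa}$ along the arc, while $\sum_{j<r}\delta_j^2\ge c\tau^{2\kappa}$. This contradicts $\eta(\tau)\to0$ and proves (1).

Now put $J_\sigma=\sum_{j<r}\sigma^{2j+1}\delta_j^2$. By rescaling and equivalence of norms, the polynomial $\sum_{j<r}\delta_jy^j$ has squared $L^2[0,\sigma]$ norm of order $J_\sigma$. By (1) and Cauchy's estimates, the Taylor remainder has squared norm at most

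$$C\sigma^{2r+1}\sum_{j<r}\delta_j^2\le C\sigma^2J_\sigma .$$

Thus $\int_0^\sigma g^2\le CJ_\sigma$ for all $\sigma\le1$, and $\int_0^\sigma g^2\ge cJ_\sigma$ for $\sigma$ up to some $\sigma_0>0$. Monotonicity extends the lower bound to $[\sigma_0,1]$.

The densities are bounded above and away from zero, so deaths contribute order $\int_0^\sigma g^2$ to $H^2$. The survival probabilities are bounded away from zero, so the censoring atom contributes at most $C(\int_0^\sigma g)^2\le C\int_0^\sigma g^2$. □

**Lemma A.3.** *In an analytic model, the estimators required by Proposition 1 exist with $\rho=C\log T$, for $T\ge2$.*

*Proof.* Maximize the likelihood $L$ over a $1/T$-net of $\Theta$ with at most $CT^d$ points. The log-density of a censored record is uniformly Lipschitz in $\theta$, and there are fewer than $T$ records. Hence $L(\hat\theta)\ge e^{-C}L(\theta)$.

For each net point $\theta'$, Markov's inequality gives

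$$
\mathbb P_\theta\big(L(\theta')\ge e^{-C}L(\theta)\big)\le e^{C/2}\,\mathbb E_\theta\sqrt{L(\theta')/L(\theta)}\le e^{C/2}e^{-d_n(\theta,\theta')^2/2}.
$$

A union bound over the net completes the proof. □

## B OMITTED PROOFS IN SECTION 3

*Proof of Theorem 2.* Let $\mathcal W$ be the set of vectors $w$ whose coordinates are powers of two and which satisfy $|w-\mathbf 1|<T$. Then $|\mathcal W|\le(1+\log_2T)^K$. Run Algorithm 2 with

$$k=1+\lceil\log(K|\mathcal W|)\rceil,\qquad m=2Kk\le CK^2\log\log T .$$

Fix $\theta$ and write $\ell_i=\ell_i(\theta)$.

**Reliability of the votes.** Draw in advance an independent sequence of records for each cohort and arm, and an independent selector seed for each cohort. Each new cohort patient receives the next record of the appropriate sequence. This defines $\hat p(w)$ and $E(w)$ for every $w\in\mathcal W$, whether or not the algorithm visits $w$.

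For fixed $w$, the $m$ votes are independent with a common law $p(w)$, and $\sum_ip_i(w)w_i\ell_i\le v$. Define

$$\Gamma=\max_{w\in\mathcal W}\ \max_{i\in E(w)}\ \frac{\hat p_i(w)}{p_i(w)} .$$

Almost surely, an arm with $p_i(w)=0$ is not in $E(w)$.

A binomial variable $N$ with parameters $(m,p)$ satisfies $\mathbb P(N\ge a)\le(emp/a)^a$ for $a\ge mp$. Membership in $E(w)$ requires $k$ votes. Taking $a=\max(k,\,y\,m\,p_i(w))$ gives, for $y\ge e^2$,

$$\mathbb P(\Gamma>y)\le K|\mathcal W|\,(e/y)^k\le(e^2/y)^k\le(e^2/y)^2 .$$

Hence $\mathbb E\Gamma\le2e^2$. Moreover, for every $w\in\mathcal W$,

$$
\sum_{i\in E(w)}\hat p_i(w)\,w_i\ell_i\le\Gamma v,\qquad\text{and so}\qquad w_i\ell_i\le2K\Gamma v\quad\text{for } i\in E(w). \tag{2}
$$

Now condition on the cohort records and seeds. Only the draws in step 5 remain random, and they do not affect later votes.

**Cohort patients.** An arm that never grows has no cohort patients. For any other arm, apply (2) just before its last growth step. Its cohort patients cost at most $m\lambda\cdot2K\Gamma v$. The total over all arms is at most $2K^2m\lambda\,\Gamma v$.

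**The waiting distribution.** While the cap is $M$, the distribution $q$ comes from a vote in which every arm of $E$ had $w_i=M/2$. The arms outside $E$ received at most half of the votes. By (2),

$$
\sum_iq_i\ell_i\le\frac{4\Gamma v}{M},\qquad\text{and}\qquad M\ell_i\le4K\Gamma v\quad\text{whenever }q_i>0. \tag{3}
$$

**Waiting after full steps.** Call a growth step *full* if it multiplies $w_i$ by $\lambda$. Every step starts from $w_i\le T$, so there are at most $K(1+\log T/\log\lambda)$ full steps. By (3), the waiting period after each has conditional expected cost at most $4K\Gamma v$.

**Waiting after other steps.** Any other step brings an arm to the cap. There are at most $K$ such steps for each value of $M$, and their waiting periods cost at most $K^2\sum_{i:q_i>0}M\ell_i$.

Fix an arm $i$. The caps are powers of two, so by (3) the sum of $M\ell_i$ over the caps with $q_i>0$ is at most $8K\Gamma v$. These waiting periods therefore cost at most $8K^4\Gamma v$ in total.

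**Conclusion.** Taking expectations, the regret is at most

$$
2e^2v\Big[\,2K^2m\lambda+4K^2\Big(1+\frac{\log T}{\log\lambda}\Big)+8K^4\Big].
$$

Let $\lambda$ be the smallest power of two that is at least $(\log T)^{1/3}$. Then $m\lambda\le CK^2\sqrt{\log T}$ and $\log\lambda\ge\frac13\log\log T$. Letting $v\downarrow V_T$ proves the first claim.

Under immediate feedback, omit step 5 and take $\lambda=2$. Only the cohort patients contribute, which proves the second claim. □

## C OMITTED PROOFS IN SECTION 4

*Proof of Proposition 1.* Take $n,\theta_0,\dots,\theta_K$ feasible for $B_T(1/(4K))$, and any selector $\psi$. Some arm $i$ has $\mathbb P_{\theta_0}(\psi=i)\ge1/K$. Squared Hellinger distance is subadditive over independent records, and $|\sqrt{P(A)}-\sqrt{Q(A)}|\le H(P,Q)$ for every event $A$. Therefore

$$\sqrt{\mathbb P_{\theta_i}(\psi=i)}\ge K^{-1/2}-d_n(\theta_0,\theta_i)\ge\tfrac12K^{-1/2}.$$

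The risk under $\theta_i$ is thus at least $(n_i+1)\ell_i(\theta_i)/(4K)$.

For the upper bound, select the arm that minimizes

$$(n_i+1)\sup\{\ell_i(\theta'):d_n(\hat\theta,\theta')^2\le\rho\}.$$

This minimum is at most $B_T(\rho)$. It bounds the cost whenever $d_n(\hat\theta,\theta)^2\le\rho$. The complementary event has probability at most $1/T$, and $n_i+1\le T$. □

*Proof of Remark 1.* Arm 1 has lifetime $T+2$. With probability $1/2$, a patient on arm 2 dies at a uniform point of a set $G\subset(0,1)$. Otherwise the patient outlives the trial. The set $G$ is either a fixed grid of $2N$ points or any half of that grid. Choose the long lifetime so that arm 2 has mean $T+1$ for the full grid and $T+3$ for a half.

At ages at least one, the squared Hellinger distance between the two cases is $1-1/\sqrt2>1/4$. A positive value in $B_T(\rho)$ requires one instance of each kind. The triangle inequality then gives $n_2/4\le4\rho$, so $B_T(\rho)\le16\rho+1$.

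Now draw the half uniformly at random. As $N\to\infty$, the observed death times are distinct with probability tending to one. Given which patients die, and that their death times are distinct, the data have the same law in both cases. The two error probabilities of any selector therefore sum to $1-o(1)$. Taking $n_1=n_2=\lfloor(T-1)/2\rfloor$ gives $V_T\ge T/5$ for large $N$. □

*Proof of Theorem 3.* **Comparison with $\Phi$.** Let $0<|n|<T$ and $s=(n+\mathbf 1)/T$. Then $\bar s\le2|n|/T$. Lemma A.2 and $H^2\le2$ give

$$T\,I_s\le C(d_n^2+1). \tag{4}$$

The trial $n=0$ contributes at most a constant. Hence $B_T(\rho)\le C+T\Phi(C(\rho+1)/T)$.

Conversely, given $s$, put $n_i=\lfloor Ts_i/(2K)\rfloor$. Then $|n|\le T\bar s/2$, $n_i+1\ge Ts_i/(2K)$ and $d_n^2\le CT\,I_s$. Hence $B_T(1/(4K))\ge cT\Phi(c/T)$. Proposition 1 and Lemma A.3 now give

$$cT\,\Phi(c/T)\le V_T\le C+T\,\Phi(C\log T/T). \tag{5}$$

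**The exponent.** For each arm $i$, choose $\theta_i$ with $\Delta_i(\theta_i)>0$. Taking every $s_i=c\sqrt\varepsilon$ shows that $\Phi(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$.

The function $\Phi$ is bounded and nondecreasing. It is defined by a first-order formula in the restricted analytic functions $\xi_{ij}$ and $\mu_i$. By Lemma A.1(ii), $\Phi(\varepsilon)\asymp\varepsilon^\gamma$ for a rational $\gamma\in[0,1/2]$. Put $\alpha=1-\gamma$. The regret bounds follow from (5) and Theorems 2 and 5.

**Sublinearity.** Suppose $\alpha=1$. By compactness, there are $s$ with positive coordinates and instances with $I_s(\theta_0,\theta_i)=0$ and $\Delta_i(\theta_i)>0$ for all $i$. By Lemma A.2, these instances have the same densities on $[0,1]$. If the densities are analytic on $[0,\infty)$, they agree everywhere. Every arm would then be suboptimal under $\theta_0$, which is impossible.

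**A bound on $\Phi$.** Fix $s$ with positive coordinates and $\theta_0$. Suppose $I_s(\theta_0,\theta)\le\varepsilon$ implies $|\mu_j(\theta)-\mu_j(\theta_0)|\le\eta_j$ for all $j$. The arm $i$ that maximizes $\mu_i(\theta_0)+\eta_i$ then has gap at most $2\eta_i$ under every such $\theta$. So all feasible $\theta_1,\dots,\theta_K$ satisfy

$$\min_i s_i\Delta_i(\theta_i)\le2\max_j s_j\eta_j. \tag{6}$$

**All rational exponents occur.** Fix integers $1\le a\le b$. Give each arm its own parameter $u\in[0,1]$ and density $(1+u^b)/4$ on $[0,1]$. Place the remaining mass beyond $1$ so that the mean is $3+u^a$.

Since $|u^a-u'^a|\le|u^b-u'^b|^{a/b}$, we may take $\eta_j=C(\varepsilon/s_j^2)^{a/(2b)}$ in (6). This gives $\Phi(\varepsilon)\le C\varepsilon^{a/(2b)}$.

For the reverse bound, take $s=\mathbf 1$ and let $\theta_0$ have $u=0$ on every arm. Let $\theta_i$ change one arm other than $i$ to $u=c\varepsilon^{1/(2b)}$. Thus $\alpha=1-a/(2b)$. Constant density $1/4$ with mean $3+u$ gives $\alpha=1$. □

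*Proof of Corollary 1.* Take $r\ge p$. We may use $\eta_j=C\min\{1,(\varepsilon/(s_j\bar s^{2p-1}))^{1/2}\}$ in (6). Then

$$s_j\eta_j\le C\min\{\bar s,\ \sqrt\varepsilon\,\bar s^{\,1-p}\}\le C\varepsilon^{1/(2p)}.$$

For the reverse bound, take two laws with the same first $p-1$ coefficients and different means. Let $\theta_0$ use the worse law on every arm, and let $\theta_i$ use the better law on one arm other than $i$. If all $s_j=\sigma$, then $I_s\le C\sigma^{2p}$. Hence $\Phi(\varepsilon)\ge c\varepsilon^{1/(2p)}$.

It remains to check the table. The Gompertz and Gompertz–Makeham means equal $\int_0^\infty e^{-ax}(1+bx)^{-1-a_0/b}dx$, with $a_0=0$ for Gompertz, so they are analytic. The first $p$ coefficients of the density and of the hazard $h$ determine each other by polynomial maps. In the three families, the parameters are smooth functions of the first one, two and three hazard coefficients, respectively.

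Fewer coefficients do not determine the mean. This is clear for exponential laws. The Gompertz hazard increases strictly with $b$ when $h(0)$ is fixed. The Gompertz–Makeham hazard is $h(0)+h'(0)(e^{by}-1)/b$, which increases strictly with $b$ when $h(0)$ and $h'(0)$ are fixed. □

*Proof of Example 1.* Here $\Delta_1\asymp\max(\theta,0)$, $\Delta_2\asymp\max(-\theta,0)$, $\Delta_3\asymp1$, and

$$I_s(\theta,\theta')\asymp(\theta-\theta')^2\big[(s_1+s_2)\bar s^3+s_3\bar s\big].$$

Take a feasible configuration of value $\phi>0$, and put $\delta=\theta_1-\theta_2$. Then $\phi\le Cs_1\delta$, $\phi\le Cs_3$ and $I_s(\theta_1,\theta_2)\le4\varepsilon$. Hence

$$\phi^8\le C(s_1\delta)^6s_3^2=C(s_1^4\delta^2)(s_1s_3\delta^2)^2\le C\varepsilon^3 .$$

This order is attained by $\theta_0=\theta_3=0$, $\theta_1=-\theta_2=c\varepsilon^{1/4}$, $s_1=s_2=\varepsilon^{1/8}$ and $s_3=\varepsilon^{3/8}$. So $\alpha=5/8$. □

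*Proof of Theorem 4.* Use the loss $\Delta_i/T^\alpha$ on exponential instances and $\Delta_i/T^\beta$ on the others. By Theorems 2 and 5, the two guarantees are attainable exactly when $V_T=\widetilde{\mathcal O}(1)$ for this loss.

**Sufficiency.** By Proposition 1 and Lemma A.3, it suffices to bound $B_T(C\log T)$. The trial $n=0$ contributes at most one. Take any other feasible configuration, of value $\phi>0$. Write $w=n+\mathbf 1$, assume $w_1\ge w_2$ by symmetry, and put $\sigma=w_1/T$. Let

$$\eta=\Delta_1(\theta_1)+\Delta_2(\theta_2)\le\sum_{j=1}^2|\mu_j(\theta_1)-\mu_j(\theta_2)|\le1 .$$

Suppose $\theta_1$ and $\theta_2$ are both exponential. Their means are Lipschitz in the first density coefficient, so (4) gives $w_2\sigma\eta^2\le C\log T$. Hence

$$\phi^2\le w_1w_2\eta^2T^{-2\alpha}\le CT^{1-2\alpha}\log T\le C\log T .$$

Otherwise $\phi\le w_2\eta T^{-\alpha}$ and $\phi\le w_1\eta T^{-\beta}$. The mean is Lipschitz in the first two coefficients, which are $a$ and $b-a^2$. So (4) gives $w_2\sigma^3\eta^2\le C\log T$, and

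$$\phi^4\le w_2\sigma^3\eta^4\,T^{3-\alpha-3\beta}\le C\log T .$$

**Necessity.** Corollary 1, applied to the exponential instances, gives $\alpha\ge1/2$. Suppose $\alpha+3\beta<3$. Then $\alpha<3/4$, so we can choose $x$ with $\alpha<x<\min(3/4,\,3-3\beta)$.

Let $\theta_0=\theta_2$ have parameters $(a,0)$ on arm 1 and $(3,0)$ on arm 2. Let $\theta_1$ change arm 2 to $(3,-1)$. For a fixed $a<3$ close to $3$, both $\Delta_1(\theta_1)$ and $\Delta_2(\theta_2)$ are positive constants.

Take $n_1=\lfloor cT^{1-x/3}\rfloor$ and $n_2=\lfloor T^x\rfloor$. For small $c$ and large $T$, Lemma A.2 gives $d_n(\theta_0,\theta_1)^2\le Cn_2(|n|/T)^3\le1/8$. By Proposition 1,

$$V_T\ge c\min\big(T^{x-\alpha},\,T^{1-x/3-\beta}\big),$$

which grows polynomially. □

## D OMITTED PROOFS IN SECTION 5

*Proof of Theorem 6.* Throughout, $T$ is large in terms of $K$. Put

$$
k=\lfloor K/2\rfloor,\quad D=\lfloor\sqrt T\rfloor,\quad\lambda=\lceil\log^3T\rceil,\quad L=\Big\lfloor\frac{\log T}{3\log\lambda}\Big\rfloor,\quad\delta=\frac KD .
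$$

Thus $\lambda^L\le T^{1/3}$. Call arms $1,\dots,k$ *probes*, and the others *ordinary*. An *early death* is a lifetime equal to $D$. The model has the following instances.

- Under $\theta_0$ there are no early deaths. Probe $k$ has gap zero, and every other arm has gap $\delta$.
- Under $\theta_{b,l}$, for $b\in[k]$ and $l\in[L]$, only probe $b$ has early deaths, each with probability $\lambda^{-l}$. Its gap is also $\lambda^{-l}$. Later probes have gap one. Earlier probes and ordinary arms have gap zero.

These are survival instances. To realize gap $\Delta\le1$ and early-death probability $p$, give the remaining patients the lifetime $x$ that solves $pD+(1-p)x=T+2-\Delta$. Then $x>T$, so it is never observed. Every arm is suboptimal in some instance, so $V_T\ge V(0)>0$.

**Fixed trials.** If $|n|<D$, select the ordinary arm with the fewest patients. The cost is at most $(2D/K+1)\delta\le3$.

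If $|n|\ge D$, all early deaths are visible. If there is one, select an ordinary arm, at zero cost. Otherwise put $n^*=\lceil\lambda^L\log T\rceil$ and select the first probe $j$ with $n_j<n^*$, or $j=k$ if there is none. Under $\theta_0$ this costs at most $n^*\delta\le1$. Under $\theta_{b,l}$ there are three cases.

- If $j<b$, the cost is zero.
- If $j=b$, the risk is $(n_b+1)\lambda^{-l}(1-\lambda^{-l})^{n_b}\le1$.
- If $j>b$, then $n_b\ge n^*$, and the risk is at most $T\exp(-n^*\lambda^{-L})\le1$.

Hence $V_T\le3$.

**Adaptive policies.** Let $U=kL$, and number the pairs $(b,l)$ lexicographically as $u=1,\dots,U$. Consider a policy with worst-case regret $R$. We show that $R\ge K(U-2)/2$, and may assume $R\le KU$.

Under $\theta_0$, the actions are a function of the policy's random seed. For $u=(b,l)$, let $\tau_u$ be the round in which this action sequence chooses probe $b$ for the $\lambda^l$-th time. Set $\tau_u=\infty$ if this does not happen by round $T$. For $u<U$, define

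$$A_u=\{\tau_{u+1}\le\min(T,\ \tau_u+D)\}.$$

Run the policy with the same seed under $\theta_{b,l}$, where $u=(b,l)$. Consider the event that the first $\lambda^l-1$ records of probe $b$ contain no early death. It is independent of the seed and has probability at least $1/e$. On this event, the two runs take the same actions through round $\min(T,\tau_u+D)$.

If $A_u$ also occurs, the run under $\theta_{b,l}$ incurs regret at least $\lambda$. For $l<L$ it makes $\lambda^{l+1}$ assignments with gap $\lambda^{-l}$. For $l=L$ it makes $\lambda$ assignments with gap one. Therefore $\mathbb P(A_u)\le eR/\lambda$, and

$$\mathbb P\Big(\bigcup_{u<U}A_u\Big)\le\frac{eKU^2}{\lambda}\le\frac12 .$$

Outside this union, any finite $\tau_{u+1}$ exceeds $\tau_u+D$. Hence $\tau_U>(U-1)D$. Also $(U-1)D\le T$. During the first $(U-1)D$ rounds, probe $k$ is then chosen fewer than $\lambda^L\le D$ times. Under $\theta_0$ every other choice costs $\delta$, so

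$$R\ge\tfrac12\,\delta\,(U-2)D=\tfrac12K(U-2)\ge cK^2\frac{\log T}{\log\log T}.\qquad\square$$
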